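# The Number of Clusters in a Bayesian Sparse Gaussian Mixture with Misspecified Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian sparse Gaussian mixture of Yao, Xie and Xu fits an identity covariance to noise whose covariance is only assumed to have bounded spectrum, and it leaves the number of clusters to the posterior. We ask which number the posterior chooses. Suppose that the centers have $s$ nonzero coordinates, with $s$ a fractional power of the sample size $n$, and that the noise spectrum has upper edge $\sigma^2>1$. We prove that the posterior number of clusters is asymptotic to
$$\frac{2(\sigma^2-1)\,n}{s\log(s/\lambda_1^2)},$$
where $\lambda_1$ is the slab rate, provided the prior allows that many. Almost all the clusters have asymptotically the same size. The law holds however well the true clusters are separated, and it covers standardized data with arbitrarily weak autoregressive correlation. We also find the exact posterior estimation error. These results require the marginal variances to be below a threshold set by the sparsity prior. We show that the threshold is sharp: above it, the error is polynomial in the ambient dimension and the posterior can collapse to one cluster.

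## 1 Introduction

In applications such as single-cell sequencing, the number of clusters is itself a scientific finding. A Bayesian analysis estimates it by giving it a prior (Miller and Harrison, 2018), and this is consistent for well-specified mixtures in fixed dimension (Guha et al., 2021). When there are more variables than observations, a full covariance matrix cannot be estimated, so a simple working covariance is often used instead.

Yao et al. (2022) develop such a method for sparse cluster centers. They combine a joint spike-and-slab LASSO prior, a prior on the number of clusters $K$, and a likelihood with identity covariance. The true covariance may be any matrix with bounded spectrum. Their theory concerns the mean matrix and the labels, and they examine the posterior of $K$ only numerically. One could hope that this posterior is robust. Each additional cluster must pay for $s$ new parameters, and variable selection might discard the coordinates on which the working covariance is wrong.

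Earlier work does not decide the matter. Cai et al. (2021) prove that the posterior of $K$ diverges under misspecification in fixed dimension, but give no rate. Chaumeny et al. (2022) study the effect of ignored correlation by simulation, and arXiv:2510.17215 shows that it causes overestimation in functional clustering. Chandra et al. (2023) fix $n$, let the dimension grow, and obtain either one cluster or $n$ clusters. Serov et al. (2026) describe the effect of a wrong variance on the likelihood when $K$ is fixed. Ascolani (2026) determines the growth of the number of clusters in well-specified Dirichlet process mixtures, and Pham et al. (2026) treat sparse mixtures with known covariance and bounded $K$.

This paper makes three contributions. First, we determine the number and the sizes of the posterior clusters, with exact constants. To our knowledge, not even the order of this number was known for a misspecified mixture whose dimension and sample size both grow. Second, we compute the posterior estimation error and show that the mis-clustering proportion tends to one. Third, we find a critical noise variance, determined by the sparsity prior, at which the behavior changes completely. The last two results show that the theorems of Yao et al. (2022) need further hypotheses.

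Section 2 gives the model and assumptions, Section 3 the results, and Section 4 examples. Section 5 discusses limitations. The proofs are in the Appendix.

**Notations.** We write $|v|$ for the Euclidean norm of a vector and $|A|$ for the size of a set. For $A\subset[p]$, the vector $v^A$ is $v$ with its coordinates outside $A$ set to zero, and the same notation applies to the rows of a matrix. For $B\subset[n]$ we put $n_B=|B|$, and a bar with subscript $B$ denotes an average over $B$. The letter $g$ denotes a standard normal variable, with density $\phi$ and upper tail $\bar\Phi$. Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one. The posterior *concentrates* on an event if the posterior probability of that event tends to one in probability.

## 2 Model

### 2.1 Sparse Gaussian mixture

We observe the $p\times n$ matrix $Y=\Theta^*+E$, with columns
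$$Y_i=\theta_i^*+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N_p(0,\Sigma).$$
The true clusters $C_1^*,\dots,C^*_{K^*}$ partition $[n]$ and have proportions $w_h^*=|C_h^*|/n$. For $i\in C_h^*$ we have $\theta_i^*=\mu_h^*$. Let $S$ be the set of nonzero rows of $\Theta^*$, let $s=|S|$, and let $\Delta=\min_{h\ne h'}|\mu_h^*-\mu_{h'}^*|$, with $\Delta=\infty$ if $K^*=1$.

### 2.2 Prior and working likelihood

We use the model of Yao et al. (2022) without modification. Let $\psi(x\mid\lambda)=(\lambda/2)e^{-\lambda|x|}$ and $\beta=p^{1+\kappa}\log p$. The hierarchy is
$$
\begin{aligned}
&\pi(K)\propto\lambda^K/K!\quad(1\le K\le K_{\max}), && w\mid K\sim\text{Dirichlet}_K(\alpha), && z_i\mid w\sim\text{Categorical}(w),\\
&\vartheta\sim\text{Beta}(1,\beta), && \xi_j\mid\vartheta\sim\text{Bernoulli}(\vartheta), && \mu_{kj}\mid\xi_j\sim\psi(\cdot\mid\lambda_{\xi_j}),
\end{aligned}
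$$
with working likelihood $Y_i\sim N_p(\mu_{z_i},I_p)$.

Let $\Theta$ be the matrix with columns $\mu_{z_i}$. Let $\mathcal C$ be the partition of $[n]$ induced by $z$, and let $t=|\mathcal C|\le K$ be the number of occupied clusters. The set of selected variables is $A=\{j:\xi_j=1\}$, and $m=|A|$.

### 2.3 Assumptions

The constants $a\in(0,1/2)$, $\sigma^2>1$, $K^*\ge1$, $\kappa>0$, $\alpha\ge1$ and $\lambda>0$ are fixed. Everything else may depend on $n$.

**Assumption 1** (Dimensions). $n^a\le s\le n^{1-a}$, $p\ge n$, and $\log p=n^{o(1)}$.

**Assumption 2** (Signal). $w_h^*\ge a$ for all $h$, $a\le\max_h|\mu^*_{hj}|\le1/a$ for all $j\in S$, and $\Delta^2/\log n\to\infty$.

**Assumption 3** (Hyperparameters). $\lambda_0\ge(n+\sqrt p)\log n$ and $n^{-1/a}\le\lambda_1\le c_*$. Here $c_*\in(0,1/2)$ is a sufficiently small constant depending only on $a,\sigma,K^*,\kappa$.

**Assumption 4** (Noise).

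(i) $\|\Sigma\|_2\le\sigma^2$, and $a\le\Sigma_{jj}\le1+\kappa-a$ for all $j$.

(ii) For some $T\subset[p]$ with $|T|=o(s)$, the submatrix $\Sigma_{TT}$ has at least $\log^4n$ eigenvalues exceeding $\sigma^2-o(1/\log n)$.

The values of $\lambda_1$ in Assumption 3 lie in the range allowed by Yao et al. (2022). Their condition on $\lambda_0$ implies ours when $p\ge n^2$. The variance condition in Assumption 4(i) holds for unit-variance noise on taking $a\le\kappa$. Assumption 4(ii) says that $\sigma^2$ is not an isolated eigenvalue and is nearly attained on a small set of coordinates. That set need not meet $S$.

## 3 Theoretical Properties

### 3.1 Number and sizes of the clusters

Define
$$\ell=\log(s/\lambda_1^2),\qquad K_n=\frac{2(\sigma^2-1)n}{s\ell},\qquad \bar K=\min(K_n,K_{\max}),\qquad N=\frac n{\bar K}.$$

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold and $K_{\max}\ge n^a$. For every $\epsilon>0$, the posterior concentrates on the event that*

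1. *$|K/\bar K-1|\le\epsilon$ and $|t/\bar K-1|\le\epsilon$;*
2. *at least $(1-\epsilon)n$ observations lie in clusters whose sizes are between $(1-\epsilon)N$ and $(1+\epsilon)N$.*

The formula has a simple explanation. Surround a true center by $K$ fitted centers, placed in nearly orthogonal directions of variance $\sigma^2$. The likelihood of one observation is then the partition function of a random energy model in its frozen phase (Derrida, 1981). It gains about $(\sigma^2-1)\log K$ on the logarithmic scale. Each center costs about $s\ell/2$ in log prior mass, and $n(\sigma^2-1)\log K-Ks\ell/2$ is largest at $K_n$.

The difficulty is one of precision. The log marginal likelihood has order $n\log n$, but doubling $K$ changes it only by order $n$. We must therefore optimize over all arrangements of centers, weights and selected variables with error $o(n)$. A Gaussian product inequality shows that no arrangement improves on orthogonal directions at this precision. The upper and lower bounds then involve the same positive stable law, and the corresponding terms cancel.

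*Remark 1.* If $K_{\max}\ge K_n$, the typical cluster size is $s\log(s/\lambda_1^2)/\{2(\sigma^2-1)\}$. This expression does not involve $n$, $p$, $K^*$ or $\Delta$. If $n^a\le K_{\max}<K_n$, the posterior essentially reports the upper bound chosen by the user.

### 3.2 Estimation and mis-clustering error

Let $d_H$ be the smallest proportion of misassigned observations over all one-to-one matchings between fitted and true clusters. Observations in unmatched clusters count as errors.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, for every $\epsilon>0$ the posterior concentrates on the event*
$$\left|\frac{\|\Theta-\Theta^*\|_F^2}{2\sigma^2n\log\bar K}-1\right|\le\epsilon,\qquad d_H\ge1-\epsilon .$$

*Remark 2.* The minimax rate $s\log p+n\log K^*$ of Yao et al. (2022) is $O(n)$ here, while their posterior rate has $\log K_{\max}$ in place of $\log K^*$. Theorem 3.2 shows that the posterior really incurs this loss.

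### 3.3 The critical variance

The threshold $1+\kappa$ in Assumption 4(i) cannot be raised.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, that $\Sigma=\sigma^2I_p$ with $\sigma^2>1+\kappa$, and that $K_{\max}\ge1$ is arbitrary. Assume that*
$$m_n:=\left(p^{\sigma^2-1-\kappa}\lambda_1/\sqrt n\right)^{1/(\sigma^2-1)}\ge n^3,$$
*which holds when $p$ exceeds a fixed power of $n$. Then the posterior concentrates on $\|\Theta-\Theta^*\|_F^2\ge m_n/(\log p)^C$. If also $\lambda_1\le n^{-a}$, it concentrates on $t=1$.*

In this regime the posterior gains by selecting a very large number of noise variables. A second cluster would have to pay for all of them.

*Remark 3.* Theorem 3.1 of Yao et al. (2022), in the numbering of the arXiv text, asserts the rate $s\log p+n\log K_{\max}$ for covariances with bounded spectrum. It does not relate $\kappa$ to the spectral bound. Our Theorem 3.3 shows that such a relation is necessary, even for fixed $K_{\max}$.

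Their Theorem 3.2 would give exact recovery for balanced clusters when the center matrix has singular values of order $\sqrt s$ and $K_{\max}\le n$. Its proof treats the fitted and true numbers of clusters as equal. The conclusion fails in the setting of our Theorem 3.2. It also fails, for any $K_{\max}$, whenever $K^*\ge2$ and the posterior collapses as in Theorem 3.3.

## 4 Examples

Throughout this section, Assumptions 1–3 hold with $\lambda_1$ a small constant, and $K_{\max}=n$. Thus $\ell\sim\log s$.

**Overdispersion.** If $\Sigma=\sigma^2I_p$ with $1<\sigma^2<1+\kappa$, then $K\sim2(\sigma^2-1)n/(s\log s)$.

**A few correlated irrelevant variables.** Let $\Sigma$ be the identity, except that $\lceil\log^4n\rceil$ disjoint pairs of variables outside $S$ have correlation $\varrho\in(0,1)$. Then $\sigma^2=1+\varrho$, and $K\sim2\varrho n/(s\log s)$. The working model is exactly right on the relevant variables, so variable selection gives no protection.

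**Stationary noise.** Let $\Sigma$ be a Toeplitz correlation matrix with a fixed, nonconstant, Hölder continuous spectral density $f$, normalized to have mean one. Put $\sigma^2=\max f=f(x_0)>1$, so that $\|\Sigma\|_2\le\sigma^2$.

To check Assumption 4(ii), let $T$ be a union of $\lceil\log^4n\rceil$ disjoint intervals of length $q=\lfloor\sqrt s\rfloor$. On each interval take the unit vector with entries $q^{-1/2}e^{\mathrm ijx_0}$. Its Rayleigh quotient is a Fejér mean of $f$, and so equals $\sigma^2-O(q^{-c})$. The compression of $\sigma^2I-\Sigma\succeq0$ to the span of these vectors therefore has trace $o(1/\log n)$. The min–max principle gives the assumption.

In particular, for $\Sigma_{jk}=\varrho^{|j-k|}$ with any fixed $\varrho\in(0,1)$,
$$K\sim\frac{4\varrho}{1-\varrho}\cdot\frac n{s\log s}.$$

## 5 Discussion

In the regime studied here, the posterior number of clusters is determined by the upper edge of the noise spectrum and does not depend, to first order, on $K^*$. Scaling each variable to unit noise variance avoids the regime of Theorem 3.3, but not that of Theorem 3.1.

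The results are asymptotic and concern the exact posterior. We report no simulations and make no claim about the output of a Gibbs sampler run for a limited time. Theorem 3.1 does not cover slowly growing $K_{\max}$, isolated top eigenvalues, or marginal variances equal to $1+\kappa$. The case $\Sigma\preceq I_p$, where the frozen phase is absent, is also outside its scope.

## Appendix A. Proofs for Section 3

### A.1 Proof architecture

Put $r=1/\sigma^2$ and
$$e_i(\nu)=\exp\{\langle\varepsilon_i,\nu-\theta_i^*\rangle-|\nu-\theta_i^*|^2/2\}.$$
The working likelihood is proportional to $\Lambda(\Theta)=\prod_ie_i(\mu_{z_i})$. Integrating over vectors supported on $A$, define
$$M_B(A)=\int\prod_{i\in B}e_i(\nu)\prod_{j\in A}\psi(\nu_j\mid\lambda_1)\,d\nu,\qquad W(\mathcal C,A)=\pi(\mathcal C)\pi(A)\prod_{B\in\mathcal C}M_B(A),$$
and let $Z=\sum_{\mathcal C,A}W(\mathcal C,A)$. We call $W(\mathcal C,A)$ the *weight* of the pair. It is the unnormalized posterior when the spike is replaced by a point mass.

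Let $\mathcal D$ be a family of disjoint nonempty subsets of $[n]$. Let $\mathcal D'$ consist of their nonempty intersections with the true clusters. For $R\subset[p]$, set
$$Q(\mathcal D,R)=\frac12\sum_{B\in\mathcal D'}n_B|\bar\varepsilon_B^R|^2,\qquad \Omega(\mathcal D,A)=\frac m2\sum_{B\in\mathcal D}\log\frac{n_B}{2\lambda_1^2}.$$
Bounding the slab density by $\lambda_1/2$ and completing squares gives
$$\prod_{B\in\mathcal D}M_B(A)\le e^{-\Omega(\mathcal D,A)}\prod_{B\in\mathcal D}\prod_{i\in B}e_i(\bar Y_B^A)\le e^{Q(\mathcal D,A\cup S)-\Omega(\mathcal D,A)}.\tag{1}$$
Comparison with a chi-squared variable gives
$$\mathbb Ee^{uQ(\mathcal D,R)}\le(1-u\sigma^2)^{-K^*|R||\mathcal D|/2},\qquad0<u<r.\tag2$$

We next record some properties of the prior. With $x^{(k)}$ the rising factorial, the Dirichlet integral gives, as in Miller and Harrison (2018),
$$\pi(\mathcal C,K=k)=\frac{\lambda^k}{c_\lambda\,(k-t)!}\cdot\frac{\prod_B\alpha^{(n_B)}}{(\alpha k)^{(n)}},\qquad t\le k\le K_{\max},\tag3$$
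where $\lambda\le c_\lambda\le e^\lambda$. Hence $\pi(\mathcal C)=v_n(t)\prod_B\alpha^{(n_B)}$, and shifting the index $k$ shows that $v_n(t+1)\le\lambda v_n(t)$.

The second fraction in (3) is a Dirichlet moment, so it is at most $\prod_B(n_B/n)^{n_B}$. Together with the beta integral for $\pi(A)$, this yields
$$\pi(\mathcal C)\le C^t\prod_B(n_B/n)^{n_B},\qquad \frac{m!}{2(2\beta)^m}\le\pi(A)\le\frac{m!}{\beta^m}.\tag4$$

The first two lemmas require only Assumptions 1–3, $\|\Sigma\|_2\le\sigma^2$ and $\min_j\Sigma_{jj}\ge a$.

**Lemma A.1.** *With high probability, integrating out the rows outside $A$ multiplies $\Lambda(\Theta^A)$ by a factor $e^{\zeta(\mathcal C,A)}$ with $\max|\zeta|\le Cn/\log^2n$. On the same event, the posterior mean of $\|\Theta-\Theta^A\|_F^2$ is at most $Cn/\log^2n$.*

In particular, a set of pairs whose total weight is at most $Z\exp(-n/\log^{3/2}n)$ has vanishing posterior probability.

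**Lemma A.2.** *Let $d\ge1$ be deterministic with $d>\max_j\Sigma_{jj}$, and put $\rho=(1-\max_j\Sigma_{jj}/d)^{-K^*/2}$. With high probability, the following hold simultaneously.*

*(a) For all $R$ and all $\mathcal D$ covering $n_0$ points,*
$$Q(\mathcal D,R)\le C(|R||\mathcal D|+|R|\log p+n_0\log n).$$

*(b) For all $\mathcal C$ and $A$,*
$$\prod_{B\in\mathcal C}M_B(A)\le\exp\{Q(\mathcal C,A)-\Omega(\mathcal C,A)-cn|S\setminus A|\}.$$

*(c) For all $\mathcal C$ and $1\le m\le p$,*
$$\sum_{|A|=m}e^{Q(\mathcal C,A)}\le(ep\rho^t/m)^{dm}(2t)^{Cdn}.$$

The next lemma is an asymptotic relative of the correlation inequalities of Szarek and Werner (1999) and Nakamura and Tsuji (2025). Centering one-sided functions by an exponential tilt is also the device used by Mulgund (2026) for the weak simplex conjecture. We give a direct proof of the form we need.

**Lemma A.3.** *For each $\eta\in(0,1)$ there are $y_0,\epsilon_0>0$ with the following property. Let $g_1,\dots,g_t$ be jointly Gaussian, each standard normal. Let $f_k:\mathbb R\to(0,1]$ be nonincreasing and log-concave, with*
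$$\epsilon_k:=\{1-\mathbb Ef_k(g)\}+\{1-f_k(y_0)\}\le\epsilon_0 .$$
*Then $\mathbb E\prod_kf_k(g_k)\ge\exp\{-(1+\eta)\sum_k\epsilon_k\}$.*

The remaining lemmas assume the conditions of Theorem 3.1, so that $\ell\asymp\log\bar K\asymp\log n$. Define $b$ by $\bar\Phi(b)=1/\bar K$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and put $V=\sum_j\Gamma_j^{-\sigma^2}$. This is a positive stable variable, with
$$\mathbb Ee^{-uV}=e^{-\Gamma(1-r)u^r},\qquad \tau^{-1}\log\mathbb EV^\tau\to\mathbb E\log V\in\mathbb R\quad(\tau\downarrow0).$$
Set
$$\Psi=\frac{\sigma^2b^2}2-\log\bar K+\mathbb E\log V+\sigma^2\sum_hw_h^*\log w_h^*=(\sigma^2-1+o(1))\log\bar K .$$

**Lemma A.4.** *For each $\eta>0$ there is $\tau\in(0,r)$ such that the following holds for all large $n$. Take at most $n$ deterministic vectors $\nu_k\in\mathbb R^p$, and numbers $x_k>0$ with $\sum_kx_k\le\bar K$. Put $F_i=\bar K^{-1}\sum_kx_ke_i(\nu_k)$. Then for every $I\subset[n]$,*
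$$\frac1\tau\log\mathbb E\prod_{i\in I}F_i^\tau\le n(\Psi+\eta)+\sigma^2\Big(N\sum_kx_k^r-n\Big).$$

**Lemma A.5.** *With high probability, $\log Z\ge n\Psi-\bar Ks\ell/2-o(n)$.*

Call a block *small* if $n_B<s/\log^3n$, and *large* otherwise. Let $t_0$ and $t_1$ count the small and large blocks of $\mathcal C$. Let $I_0$ be the union of the small blocks, and $n_0=|I_0|$.

**Lemma A.6.** *The posterior concentrates on a deterministic set $\mathcal G$ of pairs $(\mathcal C,A)$ on which, uniformly,*
$$|S\setminus A|\le C\log n,\quad mt\le Cn,\quad m\log p=o(n),\quad t_0=o(K_n),\quad n_0\log n=o(n).$$
*With high probability, $\prod_{B\ \mathrm{small}}M_B(A)\le e^{o(n)}$ uniformly on $\mathcal G$.*

### A.2 Proofs of the auxiliary lemmas

**Proof of Lemma A.1.** Put $y_{jB}=\sum_{i\in B}Y_{ji}$. The factor in question is the product, over $j\notin A$ and $B\in\mathcal C$, of
$$\int e^{xy_{jB}-n_Bx^2/2}\psi(x\mid\lambda_0)\,dx .$$
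With high probability every row of $Y$ has norm at most $C\sqrt n$, and $\|Y\|_2^2\le C(p+ns)$. On this event $|y_{jB}|\le Cn\le\lambda_0/2$, and $\sum_{j,B}y_{jB}^2\le Cn(p+ns)$.

By Jensen's inequality, each integral is at least $e^{-n_B/\lambda_0^2}$. It is at most $(1-y_{jB}^2/\lambda_0^2)^{-1}\le e^{2y_{jB}^2/\lambda_0^2}$. Thus $|\zeta|\le Cn(p+ns)/\lambda_0^2\le Cn/\log^2n$.

The normalized integrand is bounded by $C\lambda_0e^{-\lambda_0|x|/2}$, so its second moment is at most $C/\lambda_0^2$. Summing over at most $np$ entries proves the second claim. ∎

**Proof of Lemma A.2.** (a) There are at most $p^{|R|}$ sets of size $|R|$, and at most $n^{2n_0}$ families covering $n_0$ points. Apply (2) with $u=r/2$ and Markov's inequality at level $p^{-2|R|}n^{-3n_0}$. Then sum over nonempty $R$ and $\mathcal D$.

(b) The product factorizes over rows. The rows in $A$ are bounded as in (1), and rows outside $A\cup S$ contribute one. A row $j\in S\setminus A$ contributes
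$$\exp\{-\langle E_{j\cdot},\Theta^*_{j\cdot}\rangle-|\Theta^*_{j\cdot}|^2/2\}.$$
Since $|\Theta^*_{j\cdot}|^2\ge a^3n$, this is at most $e^{-cn}$ for all $j\in S$, with high probability.

(c) We use Theorem 1 of Chen et al. (2015). It states that if a centered Gaussian vector $(X_1,\dots,X_p)$, split into blocks, has covariance at most $q$ times its block-diagonal part, then
$$\mathbb E\prod_jf_j(X_j)\le\prod_j\{\mathbb Ef_j(X_j)^q\}^{1/q}$$
for nonnegative measurable $f_j$. The rows of $E$ satisfy the hypothesis with $q=\sigma^2/a$.

Let $y_j=e^{Q(\mathcal C,\{j\})/d}$, so that $\mathbb Ey_j\le\rho^t$. With $u=m/(p\rho^t)$ we obtain $\mathbb E\prod_j(1+uy_j)^{1/q}\le e^{m/q}$. Hence, outside an event of probability $(2t)^{-n}$,
$$\sum_{|A|=m}\prod_{j\in A}y_j\le u^{-m}\prod_j(1+uy_j)\le(ep\rho^t/m)^m(2t)^{qn}.$$
There are at most $t^n$ partitions with $t$ blocks, so the total failure probability is at most $np2^{-n}$. Raising the last display to the power $d\ge1$ proves the claim. ∎

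**Proof of Lemma A.3.** *Step 1: a tail comparison.* Let $P$ be a probability measure with mean zero and density $h\phi$, where $h$ is positive and log-concave. We claim that $h\le1+\eta/2$ on $[y_0,\infty)$, for some $y_0$ depending only on $\eta$.

The set $\{h\ge1\}$ is an interval, and $h-1$ is orthogonal to affine functions under $\phi$. Unless $h\equiv1$, orthogonality forces this interval to be bounded. Given a convex function $\chi$, subtract the affine function that agrees with it at the two endpoints. The difference has sign opposite to $h-1$, so $\int\chi\,dP\le\mathbb E\chi(g)$.

In particular $P$ has variance at most one. By Chebyshev's inequality, $h(x_0)\ge3/4$ for some $|x_0|\le2$. Suppose that $h(y)>1+\eta/2$ with $y$ large. Log-concavity between $x_0$ and $y$ gives $h\ge1+\eta/4$ on $[y-1,y]$. For $\chi(x)=(x-y+1)_+$ it follows that
$$(1+\eta/4)\,\mathbb E[\chi(g);\,g\le y]\le\mathbb E\chi(g).$$
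This is false for large $y$, because the ratio of the two expectations tends to one. The claim follows.

*Step 2: one function.* Let $f$ be one of the $f_k$, with corresponding value $\epsilon$. By Step 1, $\delta:=\int(1-f)\,dP\le(1+\eta/2)\epsilon$.

Let $v^2$ be the variance of $P$. Moment comparison for centered log-concave laws gives $\int x^4dP\le Cv^4$ and $\int x_\pm^2\,dP\ge cv^2$. By Hölder's inequality, for small $\epsilon_0$,
$$\Big|\int xf\,dP\Big|\le Cv\delta^{3/4},\qquad\int x_\pm^2f\,dP\ge cv^2/2 .$$
Since $e^x\ge1+x+x_+^2/2$, for every real $u$ we have
$$\int fe^{ux}dP\ge1-\delta-C|u|v\delta^{3/4}+cu^2v^2/4\ge1-\delta-C\delta^{3/2}\ge e^{-(1+\eta)\epsilon},\tag5$$
again provided $\epsilon_0$ is small.

*Step 3: induction.* Write $g_k=\langle u_k,G\rangle$, with $u_k$ a unit vector and $G$ a standard Gaussian vector. For bounded positive log-concave $F$, put
$$\mathcal I(F)=\inf_v\mathbb E[F(G)e^{\langle v,G\rangle}].$$
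Fix $v$ and let $h_1(x)=\mathbb E[F(G)e^{\langle v,G\rangle}\mid g_k=x]$. This function is log-concave by Prékopa's theorem.

Let $u_*$ minimize $u\mapsto\mathbb E[h_1(g)e^{ug}]$. The minimum is at least $\mathcal I(F)$, and the law $P$ with density proportional to $h_1(x)e^{u_*x}\phi(x)$ has mean zero. Applying (5) with $u=-u_*$ gives
$$\mathbb E[F(G)f_k(g_k)e^{\langle v,G\rangle}]\ge\mathcal I(F)\,e^{-(1+\eta)\epsilon_k}.$$
Take the infimum over $v$ and iterate, starting from $\mathcal I(1)=1$. Since $\mathbb EF(G)\ge\mathcal I(F)$, the lemma follows. ∎

**Proof of Lemma A.4.** Fix $\tau\in(0,r)$. All error terms below are uniform in $(\nu_k,x_k)_k$. Assign each $\nu_k$ to a nearest true center. Let $\mathcal N_h$ be the set of indices assigned to $\mu_h^*$, and put $\omega_h=\bar K^{-1}\sum_{k\in\mathcal N_h}x_k^r$.

*Step 1: reduction to directions.* Fix $i\in C_h^*$. Let $g_k$ be the standardization of $\langle\varepsilon_i,\nu_k-\mu_h^*\rangle$, or an independent standard normal if that variable is degenerate. Maximizing over $|\nu_k-\mu_h^*|$ gives $\log e_i(\nu_k)\le\sigma^2(g_k)_+^2/2$. With $X(x)=\exp\{\sigma^2(x_+^2-b^2)/2\}$, we therefore have
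$$F_i\le\bar K^{-1}e^{\sigma^2b^2/2}(U+U'),\qquad U=\sum_{k\in\mathcal N_h}x_kX(g_k),\quad U'=\sum_{k\notin\mathcal N_h}x_ke_i(\nu_k).$$
For $k\notin\mathcal N_h$ we have $|\nu_k-\mu_h^*|\ge\Delta/2$. Subadditivity of $x^\tau$ and Assumption 2 give
$$\mathbb E(U')^\tau\le n^2e^{-\tau(1-\tau\sigma^2)\Delta^2/8}=o(1).$$

*Step 2: the tail of $X(g)$.* The function $R(z)=\bar\Phi(z)e^{z^2/2}$ is decreasing, and $R(z)\sim1/(z\sqrt{2\pi})$. If $z\ge0$ satisfies $z^2=b^2+2r\log y$, then
$$\bar K\,\mathbb P(X(g)>y)=y^{-r}R(z)/R(b).$$
If $b^2+2r\log y<0$, the left side is at most $y^{-r}/R(b)$. Thus it is at most $(1+o(1))y^{-r}$ for $y\ge e^{-b}$, and at most $Cby^{-r}$ for all $y>0$.

Integrate these bounds against $ve^{-vy}dy$, and note that $X(y_0)=o(1/\bar K)$ for any fixed $y_0$. Uniformly in $v>0$, we obtain
$$\{1-\mathbb Ee^{-vX(g)}\}+\{1-e^{-vX(y_0)}\}\le\bar K^{-1}\{(1+o(1))\Gamma(1-r)v^r+o(1)v\}.\tag6$$

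*Step 3: comparison with the stable law.* Fix $\eta'\in(0,1)$ and $u_0>0$. For $0<u\le u_0$, the functions $f_k=e^{-ux_kX}$ are nonincreasing and log-concave. Since $x_k\le\bar K$, the right side of (6) at $v=ux_k$ tends to zero. Lemma A.3 applies and gives, for some $\delta_n\to0$,
$$\mathbb Ee^{-uU}\ge\exp\{-(1+2\eta')\Gamma(1-r)\omega_hu^r-\delta_nu\}.$$
The right side is the Laplace transform of $\{(1+2\eta')\omega_h\}^{\sigma^2}V+\delta_n$. Now use
$$x^\tau=\frac\tau{\Gamma(1-\tau)}\int_0^\infty(1-e^{-ux})u^{-1-\tau}du,$$
and bound $1-e^{-ux}$ by one for $u>u_0$. This yields
$$\mathbb EU^\tau\le\{(1+2\eta')\omega_h\}^{\sigma^2\tau}\mathbb EV^\tau+\delta_n^\tau+u_0^{-\tau}.$$

We have $\omega_h\le w_h^*\exp(\omega_h/w_h^*-1)$, and the latter quantity is at least $a/e$. Since $\eta'$ and $u_0$ are arbitrary, it follows that
$$\frac1\tau\log\mathbb EF_i^\tau\le\frac{\sigma^2b^2}2-\log\bar K+\frac{\log\mathbb EV^\tau}\tau+\sigma^2\Big(\log w_h^*+\frac{\omega_h}{w_h^*}-1\Big)+o(1).$$
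The right side is positive for large $n$, so its sum over $I$ is at most its sum over $[n]$. Use the independence of the $F_i$ and take $\tau$ small. ∎

**Proof of Lemma A.5.** *Step 1: a configuration of centers.* Consider the span of the eigenvectors in Assumption 4(ii). It contains unit vectors $u_1,\dots,u_n$ with $\langle u_j,u_k\rangle\le3(\log n)^{-3/2}$ for $j\ne k$. Indeed, independent uniform unit vectors violate each such inequality with probability at most $n^{-9/2}$.

Put $v_k=\sigma bu_k$ and $K_h=\lfloor w_h^*\bar K\rfloor$. Restrict the integral defining $Z$ to
$$A=S\cup T,\qquad K=\sum_hK_h,\qquad \min_kw_k\ge(1-1/n)/K.$$
These restrictions have prior probability at least $\exp\{-C(s\log p+\bar K\log n)\}=e^{-o(n)}$.

Index the components by $(h,k)$ with $k\le K_h$. Restrict center $(h,k)$ to the cube in $\mathbb R^A$ of side $\delta=(s\log n)^{-1/2}$ centered at $\mu_h^*+v_k$. The $\ell_1$ norm is $O(s)$ on this cube. Its volume times the minimum slab density on it is therefore at least
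$$(\lambda_1\delta/2)^me^{-Cs}=e^{-(1+o(1))s\ell/2}.$$

Apply Jensen's inequality to the uniform distribution on the cubes, first to the exponential and then to the convex function $\log\sum_ke^{y_k}$. The perturbations have mean zero and squared norm at most $m\delta^2=o(1)$. Since $\bar Ks\ell=O(n)$, we get
$$\log Z\ge\sum_i\Big\{D_i-\frac{\sigma^2b^2}2-\log\bar K\Big\}-\frac{\bar Ks\ell}2-o(n),\tag7$$
where $D_i=\log\sum_{k\le K_h}e^{\langle\varepsilon_i,v_k\rangle}$ for $i\in C_h^*$.

*Step 2: the mean of $D_i$.* For some $\delta_n=o(1/\log n)$ and all $j\ne k$,
$$\mathbb E\langle\varepsilon_i,v_j-v_k\rangle^2\ge2(1-\delta_n)^2\sigma^4b^2 .$$
For centered Gaussian vectors, $\mathbb E\log\sum_ke^{X_k}$ is nondecreasing in the increments $\mathbb E(X_j-X_k)^2$. This is the interpolation step in the proof of the Sudakov–Fernique inequality (Chatterjee, 2005).

Compare with $(1-\delta_n)\sigma^2bg_k$, where the $g_k$ are independent. Removing the factor $1-\delta_n$ costs $O(\delta_n\log n)$. Hence
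$$\mathbb ED_i\ge\sigma^2b^2+\mathbb E\log\sum_{k\le K_h}e^{\sigma^2b(g_k-b)}-o(1).$$

Since $\bar K\bar\Phi(b+x/b)\to e^{-x}$, for each fixed $J$ the $J$ smallest values of $w_h^*e^{-b(g_k-b)}$ converge in law to $(\Gamma_1,\dots,\Gamma_J)$.

The negative part of $b(\max_kg_k-b)$ is uniformly integrable. For $0\le x\le b^2$, monotonicity of $R$ gives $\bar K\bar\Phi(b-x/b)\ge e^{x/2}$, so this negative part exceeds $x$ with probability at most $\exp(-ce^{x/2})$. The remaining event $\{\max_kg_k<0\}$ contributes at most $Cb^22^{-K_h/2}$ to its mean.

Keep the $J$ largest terms of the sum, apply Fatou's lemma, and let $J\to\infty$. We obtain
$$\mathbb ED_i\ge\sigma^2b^2+\sigma^2\log w_h^*+\mathbb E\log V-o(1).$$
The $D_i$ are independent, and the Gaussian Poincaré inequality bounds their variances by $\sigma^4b^2$. Chebyshev's inequality and (7) complete the proof. ∎

**Proof of Lemma A.6.** *Step 1: coarse bounds.* Use Lemma A.2(c) with $d=1+\kappa$. Assumption 4(i) makes $\rho$ bounded, and (4) gives $\pi(A)\le(m/p)^{dm}$. Thus
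$$\sum_{|A|=m}\pi(A)e^{Q(\mathcal C,A)}\le\exp\{C_1mt+C_1n\log(2t)\},$$
which is also true for $m=0$. We may take $C_1\ge1$. Choose $c_*$ so small that $\Omega(\mathcal C,A)\ge2C_1mt$ always holds.

By Lemma A.2(b) and $\sum_{\mathcal C}\pi(\mathcal C)=1$, any set $\mathcal H$ of pairs has total weight at most
$$(p+1)\max_{\mathcal H}\exp\{C_1n\log(2t)-\Omega(\mathcal C,A)/2-cn|S\setminus A|\}.$$
Lemma A.5 gives $\log Z\ge cn\log n$. The posterior therefore concentrates on the pairs satisfying
$$t\ge n^{c_1},\qquad\Omega(\mathcal C,A)\le Cn\log n,\qquad|S\setminus A|\le C\log n,\tag8$$
for a small constant $c_1>0$. For these pairs and large $n$,
$$m\ge(1-o(1))s,\qquad m\log p\le n^{1-c_1/2},\qquad n_0\log n\le2mt_0/\log^2n .$$
Each large block contributes at least $(1-o(1))m\ell/2$ to $\Omega$, so $mt_1\le Cn$.

*Step 2: small blocks are rare.* Apply (1) and Lemma A.2(a) to the family of small blocks. After decreasing $c_*$ if necessary, we get, for pairs satisfying (8),
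$$\prod_{B\ \mathrm{small}}M_B(A)\le\exp\{-2mt_0+Cm\log p\}.\tag9$$

Suppose in addition that $mt_0>n/\log^{3/2}n$. Then $t_0\ge K^*$ for large $n$. Form $\tilde{\mathcal C}$ by replacing the small blocks with the nonempty sets among $I_0\cap C_h^*$, $h\le K^*$. This does not increase the number of blocks, so (3) gives
$$\pi(\mathcal C)/\pi(\tilde{\mathcal C})\le\max(1,\lambda)^{t_0}(\alpha+n)^{n_0}\le e^{Cn_0\log n}.$$

For a new block $B\subset C_h^*$, restrict $M_B(A)$ to the cube of side $n^{-1/2}$ centered at $(\mu_h^*)^A$. Jensen's inequality, Lemma A.2(a) and $|S\setminus A|\le C\log n$ give
$$\log M_B(A)\ge-Cm\log n-Q(\{B\},S\setminus A)-n_B|(\mu_h^*)^{S\setminus A}|^2\ge-C(m\log p+n_0\log n).$$
Combining the last three displays,
$$\frac{W(\mathcal C,A)}{W(\tilde{\mathcal C},A)}\le e^{-2mt_0+Cm\log p+Cn_0\log n}\le n^{-3n_0}e^{-n/\log^{3/2}n}.$$

Given $\tilde{\mathcal C}$ and $n_0$, there are at most $n^{2n_0}$ possible partitions $\mathcal C$. These pairs therefore have total weight at most $Ze^{-n/\log^{3/2}n}$, which is negligible by Lemma A.1.

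Let $\mathcal G$ consist of the pairs that satisfy (8) and $mt_0\le n/\log^{3/2}n$. Since $K_n\asymp n/(s\log n)$, all the stated bounds follow, the last one from (9). ∎

### A.3 Proof of Theorem 3.1

*Step 1: discretization.* For $(\mathcal C,A)\in\mathcal G$, list the large blocks as $B_1,\dots,B_{t_1}$ in order of their smallest elements, and put $n_k=|B_k|$. Let $u_k\in\mathbb Z^A$ be a nearest integer vector to $\sqrt{n_k}\,\bar\varepsilon_{B_k}^A$. The *description* of the pair consists of:

- the set $A$ and the family of small blocks;
- the counts $|B_k\cap C_h^*|$ for all $k,h$;
- the vectors $u_1,\dots,u_{t_1}$.

The description determines $x_k=n_k/N$ and
$$\nu_k=(\bar\theta^*_{B_k})^A+u_k/\sqrt{n_k},\qquad\text{with}\quad n_k|\nu_k-\bar Y^A_{B_k}|^2\le m/4 .$$
Replacing $\bar Y_{B_k}^A$ by $\nu_k$ in (1) thus costs a factor of at most $e^{m/8}$ per block.

Define $F_i$ from these $(\nu_k,x_k)$ as in Lemma A.4. Use (1), (4) and Lemma A.6, and then sum over all assignments of the observations outside $I_0$ to $\{1,\dots,t_1\}$. The pairs with a given description have total weight at most
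$$\exp\{-(1-o(1))mt_1\ell/2+o(n)\}\prod_{i\notin I_0}F_i.\tag{10}$$

*Step 2: counting descriptions.* By Lemma A.2(a), with high probability $\sum_k|u_k|^2\le Cn\log n$ throughout $\mathcal G$. For given $(m,t_1)$, let $\mathfrak D_{m,t_1}$ be the deterministic set of descriptions whose first two items come from a pair in $\mathcal G$ and whose integer vectors obey this bound.

The first two items have at most $p^m(n+1)^{2n_0+K^*t_1}=e^{o(n)}$ possibilities for each $n_0$. The third has at most
$$e^{Cn/\log n}\Big(\sum_{j\in\mathbb Z}e^{-j^2/\log^2n}\Big)^{mt_1}\le e^{o(n)}(3\log n)^{mt_1}.$$
Hence $\log|\mathfrak D_{m,t_1}|=o(n+mt_1\ell)$, uniformly. There are at most $n^2$ possible values of $(m,t_1)$.

*Step 3: the posterior exponent.* Fix $\eta>0$ and take $\tau$ from Lemma A.4. Apply Markov's inequality at level $n^{-3}|\mathfrak D_{m,t_1}|^{-1}$. With high probability, every description satisfies
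$$\sum_{i\notin I_0}\log F_i\le n(\Psi+\eta)+\sigma^2\Big(N\sum_kx_k^r-n\Big)+o(n+mt_1\ell).$$

Insert this into (10), multiply by $n^2|\mathfrak D_{m,t_1}|$, and divide by the lower bound for $Z$ in Lemma A.5. The terms $n\Psi$ cancel. Recall also that $m\ge(1-o(1))s$. It follows that the log posterior probability of any subset of $\mathcal G$ specified by block sizes is at most the maximum, over that subset, of
$$\eta n+\sigma^2\Big(N\sum_kx_k^r-n\Big)-\frac{s\ell}2(t_1-\bar K)+o(n+t_1s\ell).\tag{11}$$

We have $s\ell/2\le(\sigma^2-1)N$. Equality holds unless $\bar K=K_{\max}$, and in that case $t_1\le\bar K$. In both cases,
$$-\frac{s\ell}2(t_1-\bar K)\le-(\sigma^2-1)N(t_1-\bar K).$$
Since $N\sum_kx_k\le n$, expression (11) is at most
$$\eta n-N\sum_kJ(x_k)+o(n+Nt_1),\qquad J(x)=x+\sigma^2-1-\sigma^2x^{1/\sigma^2}.\tag{12}$$

*Step 4: conclusion.* The function $J$ is strictly convex, and $J(1)=J'(1)=0$. For $\epsilon\in(0,1/2)$ there is thus $c_\epsilon>0$ such that $J(x)\ge c_\epsilon(1+x)$ whenever $|x-1|>\epsilon$. Put
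$$H=\sum_{k:\,|x_k-1|>\epsilon}(1+x_k).$$
Then $t_1\le H+2\bar K$, so (12) is at most $2\eta n-c_\epsilon NH/2$ for large $n$. Choose $\eta=c_\epsilon\epsilon/8$. With high probability, the part of $\mathcal G$ where $H\ge\epsilon\bar K$ has posterior probability at most $e^{-c_\epsilon\epsilon n/4}$.

On the rest of $\mathcal G$, the large blocks with $|x_k-1|>\epsilon$ number at most $\epsilon\bar K$ and contain at most $\epsilon n$ observations. The small blocks contain $o(n)$ observations. Since $\epsilon$ is arbitrary, this proves assertion 2 and shows that $t_1/\bar K\to1$ under the posterior.

If $\bar K=K_n$, then $t_0=o(\bar K)$ by Lemma A.6. Otherwise $t_1\le t\le K_{\max}=\bar K$. In both cases $t/\bar K\to1$.

Finally, $K$ and $Y$ are conditionally independent given $\mathcal C$ in the working model. By (3),
$$\Pi(K=t+j\mid\mathcal C,Y)\le\lambda^j/j!.$$
Thus $K-t$ is bounded in posterior probability, and assertion 1 follows. ∎

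### A.4 Proof of Theorem 3.2

By Theorem 3.1, the posterior concentrates on partitions in which any $K^*$ blocks contain at most $\epsilon n+2K^*N$ observations. Since $N=o(n)$, this proves the claim about $d_H$.

For the estimation error, let $\mathcal G'=\mathcal G\cap\{t\le2\bar K\}$. The posterior concentrates on $\mathcal G'$, and $|\mathcal G'|\le(2\bar K)^ne^{o(n)}$.

Write $Q=Q(\mathcal C,A\cup S)$. Let $\bar E$ be the projection of $E$ onto the matrices that vanish outside the rows $A\cup S$ and whose columns are constant on each block of $\mathcal C'$. The matrix $\Theta^A-\Theta^*$ belongs to this space, so
$$\|\bar E\|_F^2=2Q,\qquad\log\Lambda(\Theta^A)=Q-\tfrac12\|\Theta^A-\Theta^*-\bar E\|_F^2.\tag{13}$$

Fix $\eta\in(0,1)$. Choose $u<r$ so close to $r$ that
$$1/u<\sigma^2+\eta,\qquad (1-u)(\sigma^2-\eta)<\sigma^2-1 .$$
On $\mathcal G'$ we have $|A\cup S|\,t\le Cn$, so (2) gives $\mathbb Ee^{uQ}\le e^{O(n)}$. By Markov's inequality, with high probability,
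$$\max_{\mathcal G'}Q\le(\sigma^2+\eta)n\log\bar K,\qquad\sum_{\mathcal G'}\pi(\mathcal C)\pi(A)e^{uQ}\le e^{O(n)}.$$

Put $q=(\sigma^2-\eta)n\log\bar K$. If $\log\Lambda(\Theta^A)\le q$, then (13) gives $\Lambda(\Theta^A)\le e^{(1-u)q+uQ}$. By Lemmas A.1 and A.5, the posterior probability of this event within $\mathcal G'$ is at most
$$\exp\{(1-u)q-(\sigma^2-1-o(1))n\log\bar K\}\to0.$$

The posterior therefore concentrates on
$$(\sigma^2-\eta)n\log\bar K\le\log\Lambda(\Theta^A)\le Q\le(\sigma^2+\eta)n\log\bar K.$$
On this event, (13) gives
$$\big|\|\bar E\|_F^2-2\sigma^2n\log\bar K\big|\le2\eta n\log\bar K,\qquad\|\Theta^A-\Theta^*-\bar E\|_F^2\le4\eta n\log\bar K .$$
Lemma A.1 controls $\Theta-\Theta^A$. Since $\eta$ is arbitrary, the triangle inequality completes the proof. ∎

### A.5 Proof of Theorem 3.3

*Step 1: a lower bound for the marginal likelihood.* Let $m_0=\lfloor m_n/(\log p)^{C_2}\rfloor$, with $C_2$ a large constant. Then $m_0\ge n^{3-o(1)}$ and $m_0\le p^{1-c}$. Define $z>0$ by $e^{z^2/2}=p/(m_0\log p)$.

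For $j\notin S$, the row means $\bar\varepsilon_j$ are independent $N(0,\sigma^2/n)$ variables, and $(p-s)\bar\Phi(z)\ge cm_0\sqrt{\log p}$. With high probability there is therefore a set $A$ of $m_0$ such rows with $\sigma z/\sqrt n\le\bar\varepsilon_j\le1$.

Take the partition with one block, whose prior probability is at least $\lambda e^{-\lambda}$. Each row of $A$ contributes at least $c\lambda_1n^{-1/2}e^{\sigma^2z^2/2}$ to $M_{[n]}(A)$. The rows of $S$ together contribute at least $e^{-Cns}$, with high probability. By (4),
$$Z\ge ce^{-Cns}\left\{c\,(m_n/m_0)^{\sigma^2-1}(\log p)^{-1-\sigma^2}\right\}^{m_0}\ge e^{2m_0}$$
if $C_2$ is large enough. By Lemma A.1, the actual marginal likelihood $\int\Lambda\,d\Pi$ is at least $e^{m_0}$.

*Step 2: the estimation error.* For each fixed $\Theta$,
$$\mathbb E\Lambda(\Theta)=\exp\{(\sigma^2-1)\|\Theta-\Theta^*\|_F^2/2\}.$$
The prior integral of $\Lambda$ over $\{\|\Theta-\Theta^*\|_F^2\le m_0/(\sigma^2-1)\}$ thus has expectation at most $e^{m_0/2}$. Markov's inequality and Step 1 show that this set has vanishing posterior probability. This proves the first assertion.

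*Step 3: collapse.* Use Lemma A.2(b) and (c) with $d=\sigma^2(1+1/\log p)$. Then $\rho=(1+\log p)^{K^*/2}$ and $(p/m)^d\le e^{\sigma^2}(p/m)^{\sigma^2}$. Also $\prod_Bn_B\ge n2^{-t}$, which gives $e^{-\Omega(\mathcal C,A)}\le\{(2\lambda_1)^t/\sqrt n\}^m$. Together with (4), for $m\ge1$,
$$\sum_{|A|=m}W(\mathcal C,A)\le\pi(\mathcal C)\,e^{Cn\log n}\left\{(m_n/m)^{\sigma^2-1}\lambda_1^{t-1}(\log p)^{Ct}\right\}^m.$$
For $m=0$ the weight is at most $\pi(\mathcal C)$.

If $t\ge2$ and $\lambda_1\le n^{-a}$, then $\lambda_1^{t-1}(\log p)^{Ct}\le n^{-a/2}$ for large $n$. Since $(x/m)^m\le e^x$, the pairs with $t\ge2$ have total weight at most
$$(p+1)\exp\{Cn\log n+Cm_nn^{-c}\}=e^{o(m_0)}.$$
Step 1 and Lemma A.1 now show that the posterior concentrates on $t=1$. ∎

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

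Cai, D., Campbell, T., and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *International Conference on Machine Learning*. arXiv:2007.04470.

Chandra, N. K., Canale, A., and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *Journal of Machine Learning Research*, 24.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chaumeny, Y., van der Molen Moris, J., Davison, A. C., and Kirk, P. D. W. (2022). Bayesian nonparametric mixture inconsistency for the number of components: How worried should we be in practice? arXiv:2207.14717.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

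Guha, A., Ho, N., and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, 27:2159–2188.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. *Journal of the American Statistical Association*, 113:340–356.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087.

Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

*On misspecified error distributions in Bayesian functional clustering: Consequences and remedies* (2025). arXiv:2510.17215.

Pham, T., Rinaldo, A., and Ho, N. (2026). Latent recovery in high-dimensional Gaussian mixtures: Sparsity and separation. arXiv:2612.08610.

Serov, V., Balanov, A., and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

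Szarek, S. J. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. *Journal of Multivariate Analysis*, 68:193–211.

Yao, D., Xie, F., and Xu, Y. (2022). Bayesian sparse Gaussian mixture model in high dimensions. arXiv:2207.10301.
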